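\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{The optimal dimension-free constant in the convergence of the
Poincar\'e constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be the normalised sum of $n$ IID random vectors with identity
covariance, Poincar\'e constant at most $R$, and Fisher information matrix of
operator norm at most $I$. We show that, over all dimensions, the worst case of
the Poincar\'e constant of $U_n$ is $1+(C+o(1))/n$, where
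$$C=\frac{2R(R-1)(I-1)}{RI-1}.$$
The lower bound comes from measures near high-dimensional cones. With no
restriction on $I$, such measures show that the best factor in
$R_{U_n}-1\le c_n(R-1)$ is $c_n=2/(n+1)$ for every $n$, even among log-concave
laws. Cones over Grassmannians then show that the worst case for the
unnormalised sum of two vectors is $R+\sqrt{R/2}+O(1)$. On the real line we
find the best asymptotic constant up to an absolute factor.
\end{abstract}

\section{Introduction and results}

Among laws with identity covariance, the normal has the smallest Poincar\'e
constant and the smallest Fisher information. We ask how far from its minimum
the Poincar\'e constant of a sum can be, given both quantities for the summands.

\begin{definition}
A test function is a $C^1$ function on $\re^d$ with bounded gradient. The
Poincar\'e constant $R_Y$ of a square integrable random vector $Y$ is the least
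constant such that every test function satisfies
$$\var g(Y)\le R_Y\,\ep|\nabla g(Y)|^2 .$$
\end{definition}
Using cutoffs, the inequality extends to all $C^1$ functions with
$\ep g(Y)^2<\infty$. We write $\var\nabla g$ for $\ep|\nabla g-\ep\nabla g|^2$.

\begin{definition}
If $Y$ has a density $p$ with $\sqrt p\in H^1(\re^d)$, its score is
$\rho=\nabla p/p$, and $I(Y)$ is the largest eigenvalue of
$\ep\rho(Y)\rho(Y)^T$. Otherwise $I(Y)=\infty$.
\end{definition}

Call $X$ {\em standardised} if it has mean zero and identity covariance, so that
$R_X\ge1$ and $I(X)\ge1$. Throughout, $X_1,X_2,\ldots$ are independent copies of
a standardised $X$, and $S_n=X_1+\cdots+X_n$, $U_n=S_n/\sqrt n$.

Borovkov and Utev (1984) proved that $R_{X+Y}\le R_X+R_Y$ for independent
variables, and that $X$ has all moments if $R_X<\infty$. In that case, on the
line, Utev (1992) showed that $R_{U_n}\to1$. Johnson (2004) stated the bound
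$R_{U_n}-1\le C/n$, with $C$ a function of $I(X)$ and $R_X$. Courtade (2020)
pointed out that the proof gives only the rate $1/\log n$. He obtained that rate
in all dimensions with no hypothesis on $I(X)$, showed that $R_{U_n}$ is
non-increasing, and conjectured the rate $1/n$. For relative entropy and Fisher
information, rates of order $1/n$ under a Poincar\'e inequality are due to
Johnson and Barron (2004) on the line, and to Maitre (2026) in dimension-free
form.

Less has been said about lower bounds. Johnson's test function $x^2-1$ gives
$R_{U_n}\ge(\ep U_n^4-1)/4$, but this tends to $1/2$. The order $1/n$ can be
seen instead from a known calculation.

\begin{example}\label{ex:gamma}
The gamma density $p(x)\propto x^{k-1}e^{-x}$ has Poincar\'e constant
$(k+1)^2/k$ for $k>1$, and at most $4$ for $k\le1$ (see Barthe and Wolff
(2009)). In the first case $(x-k-1)e^{x/(k+1)}$ is an increasing eigenfunction.
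In the second $p\le-p'$, so $\int g^2p\le2\int gg'p$ whenever $g(0)=0$.
The standardised version $G_k$ therefore has $R_{G_k}\le1+4/k$ for all $k>0$,
and its sums have $R_{U_n}=(1+1/nk)^2$ when $nk>1$. We also note that
$\ep G_k^3=2/\sqrt k$, and that $I(G_k)=k/(k-2)$ for $k>2$.
\end{example}

For $1<R<\infty$ and $1<I\le\infty$, define the worst case
$$\Delta_n(I,R)=\sup\{R_{U_n}-1:\ d\ge1,\ X\in\re^d\mbox{ standardised},\
I(X)\le I,\ R_X\le R\},$$
and put
$$C(I,R)=\frac{2R(R-1)(I-1)}{RI-1},\qquad C(\infty,R)=2(R-1).$$
Our main result identifies $C(I,R)$ as the asymptotically best constant in a
dimension-free form of Johnson's statement. Although the Fisher information is
not needed for convergence, the best constant does depend on it.

\begin{theorem}\label{thm:main}
Let $1<R<\infty$ and $1<I\le\infty$.
\begin{enumerate}
\item We have $n\Delta_n(I,R)\to C(I,R)$. More precisely,
$$\frac{C(I,R)}{n+(2R-1)}\le\Delta_n(I,R)\le\frac{C(I,R)}{n-(2R-1)},$$
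the lower bound for all $n$ and the upper bound for $n>2R-1$.
\item If $I\ge2R-1$, then $C(I,R)$ is the least $C$ such that
$\Delta_n(I,R)\le C/n$ for all $n\ge1$.
\item Every standardised $X$ satisfies $R_{U_n}-1\le\frac2{n+1}(R_X-1)$. For no
$n$ does a smaller factor work in all dimensions, even if $X$ is assumed
log-concave.
\item For fixed $n$ and $R$,
$\lim_{I\downarrow1}\Delta_n(I,R)=(2R-1-n)_+/(2n)$.
\end{enumerate}
\end{theorem}

By part 4, almost minimal Fisher information forces an almost minimal
Poincar\'e constant exactly when there are at least $2R-1$ summands.

We deduce this from an estimate which is sharp within a factor of two for all
values of the parameters. Write
\begin{equation}\label{eq:av}
t=1-\frac1I,\qquad v=\frac{R(R-1)}{R-1+t},\qquad a=\sqrt{tv}.
\end{equation}
Then $C(I,R)=2a^2$ and
\begin{equation}\label{eq:ids}
(R-1)(R-v)=a^2,\qquad v-a^2=\frac vI=\frac{a^2}{I-1},\qquad
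a^2\le R-1\le v<R .
\end{equation}

\begin{theorem}\label{thm:two}
For $n\ge1$, let $u_n=u_n(I,R)$ and $w_n=w_n(I,R)$ be the positive roots of
$$u\left(nu+\frac{n+1}2-v\right)=a^2,\qquad
w\left(\frac{n+1}2\,w+\frac{n+1}2-v\right)=a^2 .$$
Then $u_n\le\Delta_n(I,R)\le w_n\le2u_n$. If $I=\infty$ and $R\le2$, the lower
bound still holds when the supremum is restricted to log-concave $X$.
\end{theorem}
\begin{proof}
The lower bounds are in Section \ref{sec:cones}, and the upper bounds in
Section \ref{sec:upper}.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:main}}
Write $C=2a^2$. In each equation of Theorem \ref{thm:two}, a positive number is
at most the root exactly when it makes the left side at most $a^2$.

1. If $n>2R-1$, dropping the quadratic term gives
$w_n\le C/(n+1-2v)\le C/(n+1-2R)$. For any $n$, the number $x=C/(n+2R-1)$
satisfies $nx-v\le2a^2-v\le R-1$ by (\ref{eq:ids}). Hence
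$x(nx+\frac{n+1}2-v)\le a^2$, and $x\le u_n$.

2. Here $v-a^2=a^2/(I-1)\le1/2$. So $x=C/n$ satisfies
$\frac{n+1}2x+\frac{n+1}2-v\ge n/2$, and $w_n\le x$. Optimality follows from
part 1.

3. For $I=\infty$ we have $a^2=v=R-1$, so $w_n=2(R-1)/(n+1)$. A factor valid for
all log-concave $X$ is at least $u_n/(R-1)\ge2/(n+2R-1)$ for every
$R\in(1,2]$. Let $R\downarrow1$.

4. As $I\downarrow1$ we have $a\to0$ and $v\to R$, so $u_n$ has the stated limit.
The matching upper bound is Equation (\ref{eq:const}) below, with $\eta=a$.
\end{proof}

When $R$ is large compared with $n$, the circular cones of Section
\ref{sec:cones} are no longer the worst examples. For $n=2$ they give
$R_{S_2}\ge R+O(1)$, which suggests that subadditivity might improve to
$$R_{X+Y}\le\max(R_X,R_Y)+K\|\cov(X+Y)\|_{\rm op}$$
with an absolute constant $K$. Our second construction shows that it does not,
and locates the true worst case to within $1/2$.

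\begin{theorem}\label{thm:grass}
For $R>2$, with the supremum over standardised $X$ of any dimension with
$R_X\le R$,
$$R+\frac{\sqrt{8R+17}-1}4\le\sup R_{X_1+X_2}\le R+\frac{\sqrt{8R+1}+1}4 .$$
\end{theorem}
\begin{proof} See Section \ref{sec:grass}. \end{proof}

The dimension tends to infinity in both constructions, and we do not find the
exact constant in any fixed dimension. In Johnson's original setting we can
give its order. Let $C_1(I,R)$ be the supremum of $\limsup_n n(R_{U_n}-1)$ over
real standardised $X$ with $I(X)\le I$ and $R_X\le R$.

\begin{theorem}\label{thm:line}
With $t=1-1/I$ and $\Psi=\min(R-1,t)+(R-1)t^2$,
$$\Psi/4\le C_1(I,R)\le1024\,\Psi .$$
Moreover $C_1(R,R)/C(R,R)\to1$ as $R\downarrow1$.
\end{theorem}
\begin{proof} See Section \ref{sec:line}. \end{proof}

Thus even on the line, $C(I,R)$ cannot be multiplied by a fixed factor less than
one. On the other hand, for large $R$ and small $t$ it has order $Rt$, whereas
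$C_1(I,R)$ has order $t+Rt^2$.

\section{Lower bounds from cones}\label{sec:cones}

In high dimensions the length of a vector can act as one more coordinate. We
shall correlate it with a linear coordinate, which leaves the covariance matrix
unchanged. The first lemma measures how much of this correlation survives in the
sum. The same splitting of the squared length occurs in limit theorems for
radial random walks, as in Voit (2012).

\begin{lemma}\label{lem:sum}
Let $X=(\xi,Y)\in\re\times\re^d$ be bounded and standardised, and put
$H=|Y|^2/(2\sqrt d)$. Then $R_{S_n}$ is at least the largest eigenvalue of
\begin{equation}\label{eq:matrix}
\begin{pmatrix} n&\sqrt n\cov(\xi,H)\\
\sqrt n\cov(\xi,H)&\var H+(n-1)/2\end{pmatrix}.
\end{equation}
If $\cov(\xi,H)=a$ and $\var H=v$, this eigenvalue is $n(1+u_n)$.
\end{lemma}
\begin{proof}
For $g(x,y)=c_0x+c_1|y|^2/(2\sqrt{nd})$ we have
$\ep|\nabla g(S_n)|^2=c_0^2+c_1^2$ and
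$$g(S_n)=\sum_i\left(c_0\xi_i+\frac{c_1H_i}{\sqrt n}\right)
+\frac{c_1}{\sqrt{nd}}\sum_{i<j}\langle Y_i,Y_j\rangle .$$
The terms are pairwise uncorrelated, and $\ep\langle Y_i,Y_j\rangle^2=d$. So
$\var g(S_n)$ is the quadratic form of (\ref{eq:matrix}) at $(c_0,c_1)$. For the
last claim, the characteristic equation at $n(1+u)$ reads
$nu(nu+\frac{n+1}2-v)=na^2$.
\end{proof}

To control $R_X$ we separate radial and angular variables, as Bobkov (2003) and
Bonnefont, Joulin and Ma (2016) do for spherically symmetric laws.

\begin{lemma}\label{lem:cone}
Let $\Theta$ be a random unit vector in $\re^d$ with mean zero and covariance
$\Id/d$. Let $(\xi,T)$ be bounded and independent of $\Theta$, with $T\ge0$,
$\ep\xi=0$, $\ep\xi^2=1$ and $\ep T^2=d$. Then $X=(\xi,T\Theta)$ is standardised,
and
$$R_X\le\max\left(R_{(\xi,T)},\ \|T\|_\infty^2R_\Theta\right).$$
\end{lemma}
\begin{proof}
The first claim follows from independence. A function on the unit sphere can be
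extended to be constant along rays near the sphere. Hence the Poincar\'e
inequality for $\Theta$ holds with the gradient replaced by its part orthogonal
to $\Theta$. By tensorisation of the variance over $(\xi,T)$ and $\Theta$,
\begin{align*}
\var g(X)\le{}&R_{(\xi,T)}\,
\ep\left[(\partial_xg)^2+\langle\nabla_yg,\Theta\rangle^2\right]\\
&+R_\Theta\,
\ep\left[T^2\left(|\nabla_yg|^2-\langle\nabla_yg,\Theta\rangle^2\right)\right].
\end{align*}
The two terms involve complementary components of $\nabla g(X)$.
\end{proof}

\begin{proof}{\bf of the lower bounds in Theorem \ref{thm:two}}
Here $\Theta$ is uniform on the unit sphere of $\re^d$, so $R_\Theta=1/(d-1)$.
Suppose first that $I<\infty$, and let
$$\Sigma=\begin{pmatrix}1&a\\a&v\end{pmatrix}.$$
By (\ref{eq:ids}), $\Sigma$ is positive definite, its largest eigenvalue is $R$,
and $(\Sigma^{-1})_{11}=I$. With $\phi_\Sigma$ the $N(0,\Sigma)$ density, consider
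the density on $[-L,L]^2$ proportional to
$$\phi_\Sigma(x,z)\cos^2\left(\frac{\pi x}{2L}\right)
\cos^2\left(\frac{\pi z}{2L}\right).$$
It is even. The extra factor is log-concave, so its Poincar\'e constant is at most
$R$ by the inequality of Brascamp and Lieb (1976). As $L\to\infty$, its covariance
tends to $\Sigma$ and its square root tends to $\sqrt{\phi_\Sigma}$ in $H^1$, by
dominated convergence.

After a dilation by a factor tending to one, we have a bounded mean zero pair
$W=(\xi,\zeta)$ with $\ep\xi^2=1$, density $q$ and score $(\rho_1,\rho_2)$. As
$L\to\infty$,
\begin{equation}\label{eq:W}
\cov W\to\Sigma,\qquad \ep\rho_1(W)^2\to I,\qquad\limsup R_W\le R .
\end{equation}
Fix $L$. For large $d$ put $r=(d-\ep\zeta^2)^{1/2}$, $T=r+\zeta$ and
$X=(\xi,T\Theta)$. As $d\to\infty$ we have $T/\sqrt d\to1$ uniformly. So Lemma
\ref{lem:cone} gives $\limsup_dR_X\le\max(R_W,1)$.

The density of $X$ is proportional to $q(x,|y|-r)|y|^{1-d}$, so its score is
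$$\left(\rho_1(W),\ \Big(\rho_2(W)-\frac{d-1}T\Big)\Theta\right).$$
Since $\Theta$ is independent of $W$, with mean zero and covariance $\Id/d$, the
Fisher information matrix is diagonal, and
$$I(X)=\max\left(\ep\rho_1(W)^2,\
\frac1d\,\ep\Big(\rho_2(W)-\frac{d-1}T\Big)^2\right).$$
The second entry tends to $1$. Finally $H=(r+\zeta)^2/(2\sqrt d)$ satisfies
$H-\ep H\to\zeta$ uniformly.

Let $d\to\infty$ and then $L\to\infty$. By (\ref{eq:W}) and Lemma \ref{lem:sum},
we obtain a sequence of standardised vectors along which
$$\limsup R_X\le R,\qquad I(X)\to I,\qquad\liminf R_{U_n}\ge1+u_n(I,R).$$
Now let $I\le\infty$. Applying this construction to $1<I'<I$ and $1<R'<R$ shows
that $\Delta_n(I,R)\ge u_n(I',R')$. As $u_n$ is continuous in $(t,R)$, the lower
bound follows.

For the log-concave claim we use a solid cone. Let $I=\infty$ and $R<2$, so that
$a^2=v=R-1<1$. Let $\xi$ be a standard normal conditioned on $[-L,L]$, divided by
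its standard deviation $s$. Its density is proportional to $e^{-s^2x^2/2}$ on
$|x|\le L/s$. Thus $R_\xi\le s^{-2}$, and $s\to1$ as $L\to\infty$. Take $L$ so
large that $s>a$.

Let $B$ be independent and uniform in the unit ball of $\re^d$, and put
$$\ell=(d+2-a^2)^{1/2},\qquad X=(\xi,(\ell+a\xi)B).$$
For large $d$, the density of $X$ is proportional to
$e^{-s^2x^2/2}(\ell+ax)^{-d}$ on the convex set
$\{|x|\le L/s,\ |y|\le\ell+ax\}$. Its logarithm has second derivative
$-s^2+da^2/(\ell+ax)^2$, which tends uniformly to $a^2-s^2<0$. So $X$ is
log-concave for large $d$.

Lemma \ref{lem:cone} applies with $T=(\ell+a\xi)|B|$, because
$\ep|B|^2=d/(d+2)$. We can write $|B|=e^{-E/d}$ with $E$ standard exponential.
Hence $R_{|B|}\le4/d^2$ and $\|1-|B|^2\|_2=O(1/d)$. Tensorisation over $\xi$ and
$|B|$ gives
$$R_{(\xi,T)}\le\frac{1+a^2}{s^2}+\frac{4(\ell+aL/s)^2}{d^2},$$
so $\limsup_dR_X\le R/s^2$. Also $H=T^2/(2\sqrt d)$ satisfies $H-\ep H\to a\xi$ in
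$L^2$. We conclude as before, and the case $R=2$ follows by continuity.
\end{proof}

These vectors do not depend on $n$. For each of them, the largest eigenvalue of
(\ref{eq:matrix}) is $n+2\cov(\xi,H)^2+o(1)$ as $n\to\infty$. So $C(I,R)$ is also
the supremum of $\limsup_nn(R_{U_n}-1)$ over fixed admissible $X$.

The construction also settles the numerical factor in the inequality
$$\var g(X+Y)\le(R_X+R_Y)\,\ep|\nabla g(X+Y)|^2
-\frac{R_XR_Y}{R_X+R_Y}\var\nabla g(X+Y),$$
which is Courtade's (2020) strengthening of Johnson's Lemma 3.1. Take
$\Sigma=\Id$ above, let $Y$ be an independent copy of $X$, and let
$g(x,y)=|y|^2$. Then $R_X\to1$ and $\ep\nabla g=0$, while
$\var g/\ep|\nabla g|^2\to3/2$ by (\ref{eq:matrix}). So equality holds in the
limit.

\section{Matching upper bounds}\label{sec:upper}

Throughout this section $X$ is standardised, with $R_X\le R$ and $I(X)\le I$.
Following Johnson and Courtade, we give different weights to the mean and the
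variance of the gradient.

\begin{lemma}\label{lem:one}
For $0<\eta\le R-1$ and any test function $g$,
$$\var g(X)\le(1+\eta)\,|\ep\nabla g(X)|^2
+\left(v+\frac{a^2}\eta\right)\var\nabla g(X).$$
\end{lemma}
\begin{proof}
Assume $\ep g(X)=0$, and put $\mu=\ep\nabla g(X)$ and $V=\var\nabla g(X)$. Write
$$g(x)=\langle\mu+e,x\rangle+h(x),\qquad\mbox{where }\ep[Xh(X)]=0 .$$
Then $\ep h=0$, $\ep\nabla h=-e$ and $\var\nabla h=V$. The function
$h(x)+\frac R{R-1}\langle e,x\rangle$ has variance
$\ep h^2+R^2|e|^2/(R-1)^2$ and mean gradient $e/(R-1)$. Its Poincar\'e inequality
rearranges to
\begin{equation}\label{eq:P}
\ep h^2+\frac R{R-1}|e|^2\le RV .
\end{equation}
If $I<\infty$, integration by parts gives
$|e|^2=\ep[h(X)\langle e,\rho(X)+X\rangle]$ and
$$\ep\langle e,\rho(X)+X\rangle^2=\ep\langle e,\rho(X)\rangle^2-|e|^2
\le(I-1)|e|^2 .$$
By Cauchy--Schwarz, $\ep h^2\ge|e|^2/(I-1)$, and this is trivial if $I=\infty$.
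Since $\frac1{I-1}+\frac R{R-1}=R/a^2$, substitution in (\ref{eq:P}) yields
\begin{equation}\label{eq:e}
|e|^2\le a^2V .
\end{equation}
Now use $|\mu+e|^2\le(1+\eta)|\mu|^2+(1+1/\eta)|e|^2$ and (\ref{eq:P}):
$$\var g(X)=|\mu+e|^2+\ep h^2
\le(1+\eta)|\mu|^2+RV+\left(\frac1\eta-\frac1{R-1}\right)|e|^2 .$$
The last coefficient is non-negative, so we may apply (\ref{eq:e}). The result
follows because $R-a^2/(R-1)=v$.
\end{proof}

For $I=\infty$, Equation (\ref{eq:e}) is a dual form of the Stein discrepancy
bound of Courtade, Fathi and Pananjady (2019). We pass to sums using the ANOVA
decomposition of Efron and Stein (1981), which Madiman and Barron (2007) applied
to Fisher information.

\begin{lemma}\label{lem:anova}
Given $\eta_1,\ldots,\eta_n\in(0,R-1]$, put $\alpha_k=1+\eta_k$ and
$\beta_k=v+a^2/\eta_k$, with $\beta_0=\alpha_{n+1}=0$. Then
$$R_{S_n}\le\max_{0\le k\le n}
\left(\beta_k+\frac{n-k}{k+1}\,\alpha_{k+1}\right).$$
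\end{lemma}
\begin{proof}
Let $\ep_i$ denote integration over $X_i$. For $A\subseteq\{1,\ldots,n\}$, the
operators $\Pi_A=\prod_{j\in A}(1-\ep_j)\prod_{j\notin A}\ep_j$ are mutually
orthogonal projections which sum to the identity. Given a test function $g$, put
$F_A=\Pi_Ag(S_n)$ and $D_A=\Pi_A\nabla g(S_n)$.

Fix $i\in A$. The operator $\Pi_A+\Pi_{A\setminus i}$ acts only on the variables
other than $X_i$, so it commutes with the gradient in $X_i$. Hence, as a function
of $X_i$, the sum $F_A+F_{A\setminus i}$ is a test function with gradient
$D_A+D_{A\setminus i}$. The terms indexed by $A\setminus i$ do not depend on
$X_i$, and those indexed by $A$ have $\ep_i$-mean zero. So Lemma \ref{lem:one}
gives
$$\ep F_A^2\le\alpha_{|A|}\,\ep|D_{A\setminus i}|^2+\beta_{|A|}\,\ep|D_A|^2 .$$
Average over $i\in A$ and sum over non-empty $A$. A set of size $k$ arises as
$A\setminus i$ in $n-k$ ways, each with weight $1/(k+1)$. Therefore
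$$\var g(S_n)\le\sum_{k=0}^n\left(\beta_k+\frac{n-k}{k+1}\,\alpha_{k+1}\right)
\sum_{|A|=k}\ep|D_A|^2 ,$$
and $\sum_A\ep|D_A|^2=\ep|\nabla g(S_n)|^2$.
\end{proof}

\begin{proof}{\bf of the upper bounds in Theorem \ref{thm:two}}
Taking every $\eta_k$ equal to $\eta\in(0,R-1]$ gives
\begin{equation}\label{eq:const}
nR_{U_n}=R_{S_n}\le\max\left(n(1+\eta),\
v+\frac{a^2}\eta+\frac{n-1}2(1+\eta)\right).
\end{equation}
The two entries agree when $\eta=w_n$. This choice is allowed: at $w=R-1$, the
left side of the equation for $w_n$ is at least $(R-1)(R-v)=a^2$, so
$w_n\le R-1$. Hence $R_{U_n}\le1+w_n$.

Finally, let $\lambda=2n/(n+1)\in[1,2)$. At $w=\lambda u_n$ that same left side
equals $\lambda a^2\ge a^2$, so $w_n\le\lambda u_n\le2u_n$.
\end{proof}

\section{Subadditivity and cones over Grassmannians}\label{sec:grass}

On the sphere, $dR_\Theta$ is close to $1$, although Lemma \ref{lem:cone} allows it
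to be as large as $R$. We use this freedom by taking $\Theta$ to be a normalised
random projection. A cubic term can then be added to the test function.

Let ${\cal H}$ be the real space of traceless Hermitian $N\times N$ matrices. It
has dimension $d=N^2-1$, and we give it the inner product $\tau(AB)$, where
$\tau=N^{-1}{\rm tr}$. Let $P$ be a uniformly distributed orthogonal projection of
rank $m$ on $\mathbb{C}^N$, where $1\le m\le N/2$. Put
$$\kappa=\frac mN,\qquad
\Theta=\frac{P-\kappa\,\Id}{\sqrt{\kappa(1-\kappa)}},\qquad
b=\frac{1-2\kappa}{\sqrt{\kappa(1-\kappa)}} .$$
From $P^2=P$ we get $\Theta^2=\Id+b\Theta$. In particular $\Theta$ is a unit
vector of ${\cal H}$.

\begin{lemma}\label{lem:proj}
The vector $\Theta$ has mean zero and covariance $\Id/d$. Further,
$\ep[\Theta A\Theta]=-A/d$ for $A\in{\cal H}$, and $R_\Theta\le1/(2m(N-m))$.
\end{lemma}
\begin{proof}
The law of $\Theta$ is invariant under unitary conjugation, which acts
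irreducibly on ${\cal H}$. This gives the mean and covariance. It follows that
$\ep[\Theta A\Theta]=d^{-1}\sum_jE_jAE_j$ for an orthonormal basis $(E_j)$ of
${\cal H}$. If $\Id$ is added to the basis, the sum becomes $N^2\tau(A)\Id=0$. So
the original sum is $-A$.

The law of $\Theta$ is the invariant measure on an embedded complex Grassmannian,
whose Laplace spectrum is classical. By the Cartan--Helgason theorem (Helgason
(1984), Chapter V), its $L^2$ space is the sum of the representations of $U(N)$
with highest weights
$$(k_1,\ldots,k_m,0,\ldots,0,-k_m,\ldots,-k_1),\qquad k_1\ge\cdots\ge k_m\ge0 .$$
The eigenvalues are proportional to the Casimir values
$\sum_jk_j(k_j+N+1-2j)$. So the least non-zero eigenvalue $\lambda$ belongs to
$k=(1,0,\ldots,0)$. This is the adjoint representation, spanned by the coordinates
$\langle\Theta,E_j\rangle$.

The squares of these coordinates sum to $1$. The squared lengths of their
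tangential gradients sum to the real dimension $2m(N-m)$ of the manifold. Hence
$\lambda=2m(N-m)$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:grass}}
Here $I=\infty$, so $a^2=v=R-1$.

For the upper bound, let $y=(5+\sqrt{8R+1})/4$, so that $y>2$ and
$(2y-1)(y-2)=a^2$. Put $\Lambda=a^2+y$. In Lemma \ref{lem:anova} take $n=2$,
$\eta_1=(\Lambda-2)/2$ and $\eta_2=a^2/y$. Both lie in $(0,a^2]$, since
$0<y-2\le a^2$. The terms $k=0$ and $k=2$ equal $\Lambda$. As
$\Lambda-2=2y(y-2)$, the term $k=1$ equals
$$\Lambda\left(\frac{a^2}{\Lambda-2}+\frac1{2y}\right)
=\Lambda\left(\frac{2y-1}{2y}+\frac1{2y}\right)=\Lambda .$$
Thus $R_{S_2}\le\Lambda=R+(\sqrt{8R+1}+1)/4$.

For the lower bound, let $N\to\infty$ with $2\kappa(1-\kappa)\to1/R$, which is
possible since $R>2$. Then $b^2\to2R-4$, and the operator norm of $\Theta$ stays
bounded. Let $\xi$ be the standardised truncated normal of Section
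\ref{sec:cones}, with $R_\xi\le s^{-2}$, independent of $\Theta$. Put
$$r=(d-a^2)^{1/2},\qquad X=(\xi,(r+a\xi)\Theta)\in\re\times{\cal H}.$$
The pair $(\xi,r+a\xi)$ has Poincar\'e constant at most $(1+a^2)/s^2=R/s^2$. Also
$d/(2m(N-m))\to R$. So by Lemmas \ref{lem:cone} and \ref{lem:proj}, $X$ is
standardised and $\limsup_NR_X\le R/s^2$.

Consider the polynomial
$$g(x,A)=c_0x+r\,\tau\big(h(A/r)\big),\qquad
h(z)=c_1\frac{z^2}2+c_2\left(\frac{z^3}3-b\frac{z^2}2\right).$$
Its gradient in $A$ is the traceless part of $h'(A/r)$. At $S_2$, the matrix $A/r$
is $M=\sigma_1\Theta_1+\sigma_2\Theta_2$, where $\sigma_i=1+a\xi_i/r$. Up to an
error $O(1/r)$ in operator norm,
$$h'(M)=2c_2\Id+c_1(\Theta_1+\Theta_2)+c_2(\Theta_1\Theta_2+\Theta_2\Theta_1).$$
The first term has no traceless part, and the other two are orthogonal in mean.
By Lemma \ref{lem:proj}, $\ep\tau(\Theta_1^2\Theta_2^2)=1$ and
$\ep\tau(\Theta_1\Theta_2\Theta_1\Theta_2)=-1/d$. Hence
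\begin{equation}\label{eq:energy}
\limsup_N\ep|\nabla g(S_2)|^2\le c_0^2+2c_1^2+2c_2^2 .
\end{equation}

Next put $\omega=\tau(\Theta_1\Theta_2)$. It has mean zero and variance $1/d$, and
is independent of $(\xi_1,\xi_2)$. From $\Theta_i^2=\Id+b\Theta_i$,
\begin{align*}
\tau(M^2)&=\sigma_1^2+\sigma_2^2+2\sigma_1\sigma_2\,\omega,\\
\tau(M^3)&=b(\sigma_1^3+\sigma_2^3)
+3b\,\sigma_1\sigma_2(\sigma_1+\sigma_2)\,\omega .
\end{align*}
Expand about $\sigma_i=1$. Up to a constant and an error $O(1/r)$ in $L^2$,
$$g(S_2)=(c_0+ac_1)(\xi_1+\xi_2)+(c_1+bc_2)\,r\omega .$$
Therefore
$$\var g(S_2)\to2(c_0+ac_1)^2+\big(c_1+c_2\sqrt{2R-4}\big)^2=|Qz|^2,$$
where
$$z=\begin{pmatrix}c_0\\ \sqrt2c_1\\ \sqrt2c_2\end{pmatrix},\qquad
Q=\begin{pmatrix}\sqrt2&a&0\\0&1/\sqrt2&\sqrt{R-2}\end{pmatrix}.$$
The right side of (\ref{eq:energy}) is $|z|^2$. So $\liminf_NR_{S_2}$ is at least
the largest eigenvalue of
$$QQ^T=\begin{pmatrix}R+1&a/\sqrt2\\a/\sqrt2&R-3/2\end{pmatrix},$$
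which is $R+(\sqrt{8R+17}-1)/4$. To meet the constraint $R_X\le R$, run the
construction with $R'\in(2,R)$ and $s^2>R'/R$, and then let $R'\uparrow R$.
\end{proof}

\section{The constant on the real line}\label{sec:line}

For real $X$, the order of the asymptotic constant is set by the third moment
$\gamma=\ep X^3$, which we bound first.

\begin{lemma}\label{lem:skew}
If $X$ is real and standardised, with $R_X\le R$ and $I(X)\le1+J<\infty$, then
$\gamma^2\le392J+128RJ^2$.
\end{lemma}
\begin{proof}
Integration by parts gives $\gamma=\ep[(\rho(X)+X)X^2]$ and
$\ep(\rho(X)+X)^2\le J$. So $\gamma^2\le J\,\ep X^4$, and it remains to bound the
fourth moment.

The logarithmic Sobolev inequality of Gross (1975) and the transport inequality
of Talagrand (1996) together give $W_2(X,Z)^2\le I(X)-1$ for a standard normal
$Z$. So we may couple $X$ and $Z$ with $\ep(X-Z)^2\le J$. Write $|X|=A+B$, where
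$A=\min(|X|,\sqrt R)$ and $B=(|X|-\sqrt R)_+$.

Since $A\le|Z|+\min(|X-Z|,\sqrt R)$, we have $\ep A^4\le8(3+RJ)$. Since
$B\le|X-Z|+Z^2/\sqrt R$, we have $\ep B^2\le2J+6/R$, and also $\ep B^2\le1$. The
Poincar\'e inequality for $(|x|-\sqrt R)_+^2$ gives
$$\ep B^4\le(\ep B^2)^2+4R\,\ep B^2\le25+8RJ .$$
Hence $\ep X^4\le8(\ep A^4+\ep B^4)\le392+128RJ$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:line}}
For the lower bounds, take $g(x)=x+\theta x^2/2$ with
$\theta=\ep U_n^3=\gamma/\sqrt n$. Then $\ep g'(U_n)^2=1+\theta^2$ and
$\var g(U_n)=1+\theta^2+\theta^2(\ep U_n^4-1)/4$. As $\ep U_n^4\to3$,
$$\liminf_nn(R_{U_n}-1)\ge\gamma^2/2 .$$
We apply this to three laws built from Example \ref{ex:gamma}.

First, $X=G_k$ with $4/k=\min(R-1,t)$ is admissible, and has
$\gamma^2/2=\min(R-1,t)/2$.

Second, let $X=\sqrt t\,G_k+\sqrt{1-t}\,Z$, with $k=4t/(R-1)$ and $Z$ an
independent standard normal. Subadditivity gives $R_X\le1+4t/k=R$. Convolution
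does not increase Fisher information, so $I(X)\le1/(1-t)=I$. Here
$\gamma^2/2=2t^3/k=(R-1)t^2/2$. These two laws show that $C_1\ge\Psi/4$.

Third, if $I=R$, take $X=G_k$ with $k=2/t$. Then $I(X)=R$ and
$R_X=(1+t/2)^2\le1/(1-t)=R$. Together with Theorem \ref{thm:main}, this gives
$$\frac{R-1}R\le C_1(R,R)\le C(R,R)=\frac{2R(R-1)}{R+1},$$
which proves the last assertion of the theorem.

For the upper bound, Theorem \ref{thm:main} gives
$C_1\le C(I,R)=2R(R-1)t/(R-1+t)$. This is at most $8(R-1)t^2$ if $t\ge1/2$, and at
most $4\min(R-1,t)$ if $R\le2$. So assume $t<1/2$ and $R>2$. Then
$J=I-1\le2t$ and $\Psi\ge t+Rt^2/2$.

We may suppose that $X$ is not normal. Apply Theorem \ref{thm:main} to sums of
copies of $U_m$. Since $R_{U_n}$ is non-increasing in $n$ (Courtade (2020)),
$$\limsup_nn(R_{U_n}-1)\le m\,C\big(I(U_m),R_{U_m}\big)
\le2R_{U_m}\,m\big(I(U_m)-1\big).$$
Bobkov, Chistyakov and G\"otze (2014, Theorem 1.1) show that
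$m(I(U_m)-1)\to\gamma^2/2$ whenever $I(X)$ and $\ep X^4$ are finite. Also
$R_{U_m}\to1$. Letting $m\to\infty$ and using Lemma \ref{lem:skew},
$$\limsup_nn(R_{U_n}-1)\le\gamma^2\le784t+512Rt^2\le1024\,\Psi .$$
\end{proof}

\end{document}
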